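# Causal Multi-Task Demand Learning under Adaptive Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of causal demand parameters from many short pricing histories, when prices depend both on each task's unobserved demand curve and on its past sales. Chamberlain showed by example that such feedback can leave the mean coefficients unidentified. We determine when they can be learned, and how accurately.

The answer is governed by the law of the price path. For any number of periods and regressors, a backward recursion gives the identified linear functionals of the mean coefficient. Under overlap no others are identified, even if the shocks are independent Gaussians of known variance. With one price, the mean slope is identified exactly when some price change can be called in advance. The largest width of its identified set equals the range of the slope times the least error with which a trader on the price path can replicate a constant. A penalized version of this hedging problem gives the minimax estimation error for every price law and every number of tasks, up to logarithmic factors in fixed dimension. When price changes have a minimum size, an explicit meta-learner has bias that decays geometrically in the number of changes, at the best possible rate.

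## 1 Introduction

A retailer typically has short price histories for a large number of stores or products. Managers know things about local demand that the analyst does not, so prices are confounded across these tasks. Managers also react to sales, so prices depend on earlier demand shocks within each task.

Gupta and Kamble (2026) address the first problem. Their meta-learner identifies a conditional mean of the demand parameters if each task has two *locally exogenous* prices, whose shocks have mean zero given the whole price path and the other outcomes. As they note, this can fail when later prices respond to those shocks. A markdown after a weak week is enough.

With both problems present, one has the random-coefficient panel model with unrestricted feedback. Chamberlain (2022), in work circulated in 1993, showed that the mean slope need not be identified there. Later work gives identified subpopulation averages and outer bounds; see Bonhomme (2026). This leaves a basic question: for a given pattern of prices, what can be learned about causal demand, and at what rate?

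We answer it with no restriction on how prices respond to the latent parameters or to past demand. Our contributions are the following.

1. **Identification.** We compute the affine hull of the identified set of the mean coefficient vector, at every process with overlap (Theorem 1). The number of regressors is arbitrary, which covers cross-price effects and basis expansions of nonlinear demand.
2. **Exact ambiguity.** With one price, the largest width of the identified set of any weighted mean slope is given by an $L^1$ hedging error (Theorem 2).
3. **Minimax rates.** For every price law and sample size, we bound the minimax error above and below by the value of one convex program (Theorem 3).
4. **An explicit meta-learner.** If prices change $T$ times, each time by at least $1/n$ of their range, we give labels with bias $O(\rho_n^T)$ and bounded variance. The constant $\rho_n<1$ is explicit and cannot be improved (Theorem 4).

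The main work is in the lower bounds. An alternative explanation of the data must keep each shock independent of the latent parameters and the past, with a prescribed density. We construct alternatives that meet all these constraints exactly.

## 2 Related Work

**Random coefficients with feedback.** Chamberlain (2022) and Lee (2026) prove non-identification in particular designs under conditional mean restrictions. Lee also gives closed-form outer bounds and a linear-programming description of sharp bounds. Arellano and Bonhomme (2012) identify subpopulation averages with a binary regressor. Bonhomme (2025) characterizes the weighted averages identified by linear moment restrictions, and the easy directions of our Theorems 1 and 2 use the same kind of algebra. Conditioning on the latent coefficients can change identified sets (Bonhomme, 2026), and independence and a known shock law are stronger assumptions still. To our knowledge, it has not been shown that they identify no further mean functionals, and matching bounds on the width and on the estimation error were not available.

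**Semiparametric panel models.** Bonhomme, Dano and Graham (2026) characterize all moment conditions that are robust to feedback and heterogeneity, and give examples with no informative ones. Botosaru, Loh and Muris (2026) compute identified sets for models that are linear in a latent measure. We use this linearity too. Point identification can be restored by restricting feedback, for example to policies that do not depend on the latent parameters (Botosaru and Liu, 2026; Adusumilli, Gu and Tao, 2026), or to lagged outcomes accompanied by independent covariates (Tang and Yu, 2026).

**Debiasing and minimax linear estimation.** Our estimator has the online debiasing form of Deshpande et al. (2018) and Khamaru et al. (2021), who study one long adaptive regression. In first differences, its weights are instruments of the type used by Anderson and Hsiao (1982) and Arellano and Bond (1991). Matching a linear estimator to a two-point lower bound by duality follows Donoho and Liu (1991).

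**Hedging.** The duality between trading gains and signed martingale measures comes from mathematical finance; see Schweizer (1995). We show that such measures generate observationally equivalent demand models.

## 3 Model

**Tasks, Data, and Notation.** We observe $N$ i.i.d. tasks, each for $K\ge2$ periods, and suppress the task index. Demand satisfies
$$D_k=x_k^\top\Theta+\epsilon_k,\qquad k=1,\dots,K.$$
Here $x_k\in[-1,1]^d$ is an observed vector of price features and $\Theta\in\mathbb R^d$ is latent and integrable. In the *one-price model*, $x_k=(1,p_k)^\top$ with $p_k\in[0,1]$, and $\Theta=(\alpha,\beta)^\top$.

A task may also have covariates $Z$. We omit them in Theorems 1–3, which can be applied conditionally on $Z$. We write $\|v\|_V^2=v^\top Vv$.

**Price Assignment and Feedback.** Prices may depend arbitrarily on $\Theta$, on the past, and on private randomization.

**Assumption 1 (No anticipation).** Each $\epsilon_k$ is independent of $(Z,\Theta,x_{1:k},D_{1:k-1})$ and has density $f$, with mean zero and variance $\sigma^2<\infty$.

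A *process* is a joint law $\mathbb P$ of $(\Theta,x_{1:K},D_{1:K})$ satisfying Assumption 1. Its *price law* $P$ is the observable marginal law of $x_{1:K}$. Let $\mathcal M_f(P)$ be the set of processes with shock density $f$ and price law $P$. Put $\mathcal F_k=\sigma(x_{1:k})$, with $\mathcal F_0$ trivial. A process is *exogenous* if $\Theta$, $x_{1:K}$ and $\epsilon_{1:K}$ are independent.

The next condition is used only in part 2 of Theorem 1.

**Assumption 2 (Overlap).** For some $\gamma>0$, $\mathbb P\ge\gamma\mathbb P_0$ as measures. Here $\mathbb P_0$ is an exogenous process with shock density $f$, with $\Theta$ uniform on a ball, and with a price law that has the same null sets as $P$.

For example, overlap holds if $\Theta$ has a density bounded below on some ball, and the policy always has a density bounded below with respect to a fixed distribution of prices.

**Causal Target and Objective.** Two processes are *equivalent* if they give the same law to $(x_{1:K},D_{1:K})$. The identified set at $\mathbb P\in\mathcal M_f(P)$ is
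$$\mathcal I(\mathbb P)=\{\mathbb E'\Theta:\ \mathbb P'\in\mathcal M_f(P)\text{ is equivalent to }\mathbb P\}.$$
Thus $f$ is treated as known, which strengthens the negative results. We focus on means because expected demand and revenue at a counterfactual price are linear in $\Theta$.

## 4 Baseline Approaches and Challenges

**Outcome Masking.** Let $K=2$, $p_1=1/2$, and let $f$ be symmetric. Suppose the manager sets $p_2=1$ if $\epsilon_1>0$ and $p_2=0$ otherwise. The population slope of the learner of Gupta and Kamble (2026) is then
$$\mathbb E\Big[\frac{D_2-D_1}{p_2-p_1}\,\Big|\,p_{1:2}\Big]=\mathbb E[\beta\mid p_{1:2}]-2\,\mathbb E|\epsilon_1|.$$
The average of the per-task least-squares slopes has the same bias.

**Instrumented Differences.** In the one-price model, call $h=(h_2,\dots,h_K)$ a *strategy* if each $h_k$ is bounded and $\mathcal F_{k-1}$-measurable. Assumption 1 gives
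$$\mathbb E\sum_{k=2}^Kh_k(D_k-D_{k-1})=\mathbb E[\beta\,G_h],\qquad G_h=\sum_{k=2}^Kh_k(p_k-p_{k-1}).\tag{1}$$
This removes the feedback bias. However, it identifies a mean of $\beta$ weighted by $G_h$, and confounding can correlate $G_h$ with $\beta$.

## 5 Causal Identification

**Identified Weights Are Trading Gains.** The weight $G_h$ is the gain of a trader who holds $h_k$ units of an asset while its price moves from $p_{k-1}$ to $p_k$. To estimate $\mathbb E[c\beta]$ for a bounded weight $c=c(p_{1:K})$, one should therefore replicate the payoff $c$. Define the *hedging error*
$$\mathfrak m_c(P)=\inf_h\mathbb E|c-G_h|=\max\big\{\mathbb E[c\zeta]:\ |\zeta|\le1,\ \ \mathbb E[\zeta(p_k-p_{k-1})\mid\mathcal F_{k-1}]=0\text{ for }k\ge2\big\}.\tag{2}$$
Here $\zeta$ is a function of the price path, and the equality is Hahn–Banach duality in $L^1(P)$. The constraint says that prices form a martingale under the signed measure $\zeta P$.

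**Martingale Measures Hide Changes of Slope.** Rotate each demand line about its last price, raising the slope by $\delta$. The $k$th shock becomes $\epsilon_k+\delta(p_K-p_k)$. If prices are an exogenous martingale, the added term has conditional mean zero, so the shock law is unchanged to first order. Our proofs turn this observation into exact constructions.

In general dimension, a shift of the coefficients that is invisible at time $k$ must be orthogonal to $x_k$. It must also be an average of shifts that are invisible at time $k+1$. This motivates the random subspaces
$$\mathcal N_K=x_K^\perp,\qquad \mathcal R_k=\operatorname{range}\mathbb E[\Pi_{k+1}\mid\mathcal F_k],\qquad \mathcal N_k=x_k^\perp\cap\mathcal R_k\ \ (1\le k<K),\qquad \mathcal N_0=\mathcal R_0,\tag{3}$$
where $\Pi_k$ is the orthogonal projector onto $\mathcal N_k$. The subspace $\mathcal N_0$ is deterministic and depends only on $P$.

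**Definition 1 (Callable prices).** A price law in the one-price model is *callable* if there are measurable guesses $q_k(p_{1:k-1})\ne p_{k-1}$, $k=2,\dots,K$, such that almost surely $p_k=q_k$ for at least one $k$.

### 5.1 The estimator: Hedged-Label Meta-Learning

**Definition 2 (Hedged label).** Fix a unit vector $e$, square-integrable $\mathcal F_k$-measurable weights $w_k$, and a per-task pilot estimate $\widetilde\Theta$. The *hedged label* is
$$Y=\sum_kw_kD_k+r^\top\widetilde\Theta,\qquad r=e-\sum_kw_kx_k.$$
We estimate $e^\top\mathbb E\Theta$ by the average $\bar Y$ of the $N$ labels. For task-specific predictions, we set $w_k=0$ for $k<s$ and regress $Y$ on $X=(Z,x_{1:s},D_{1:s-1})$ by least squares.

The label satisfies
$$Y-e^\top\Theta=\sum_kw_k\epsilon_k+r^\top(\widetilde\Theta-\Theta),\tag{4}$$
and the sum on the right is a martingale under every pricing policy. For the slope, a strategy $h$ corresponds to $w_k=h_k-h_{k+1}$ with $h_1=h_{K+1}=0$, and then $r=(0,1-G_h)^\top$.

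### 5.2 Main results: Identification, Exact Ambiguity, and Minimax Rates

All proofs are in Appendix A.

**Theorem 1 (Identification).** Let $\mathbb P\in\mathcal M_f(P)$.

1. $\mathcal I(\mathbb P)\subseteq\mathbb E\Theta+\mathcal N_0$.
2. Suppose Assumption 2 holds, $f>0$, and $\log f$ has a Lipschitz derivative. Then $\mathcal I(\mathbb P)$ contains a neighborhood of $\mathbb E\Theta$ in $\mathbb E\Theta+\mathcal N_0$. Hence $e^\top\mathbb E\Theta$ is identified if and only if $e\perp\mathcal N_0$.
3. In the one-price model, $(0,1)^\top\perp\mathcal N_0$ if and only if $P$ is callable. In that case $\mathcal N_0=\{0\}$.

Part 2 covers Gaussian, logistic and Student shocks. The proof of part 1 uses only $\mathbb E[\epsilon_k\mid\mathcal F_k]=0$. Under overlap, the full distribution of the data therefore identifies no more linear functionals of $\mathbb E\Theta$ than these first moments do.

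Next we measure the ambiguity in the one-price model. Restrict $\beta$ to a known interval $[b_0,b_1]$ of length $\Delta>0$. Let $\Gamma_f(P,c)$ be the supremum of $|\mathbb E[c\beta]-\mathbb E'[c\beta]|$ over equivalent pairs in $\mathcal M_f(P)$ that obey this restriction.

**Theorem 2 (Exact ambiguity).** For every $P$, $f$ and bounded $c$, $\Gamma_f(P,c)\le\Delta\,\mathfrak m_c(P)$. If $\log f$ is $\kappa$-Lipschitz and $\sum_k|p_k-p_K|\le J$ almost surely, then
$$\Gamma_f(P,c)\ge\frac{\Delta\,\mathfrak m_c(P)}{1+\kappa\Delta J/2}.$$
Consequently,
$$\sup_f\Gamma_f(P,c)=\Delta\,\mathfrak m_c(P).$$

For finite samples we return to general $d$ and take $f$ to be the $N(0,\sigma^2)$ density. Consider the processes in $\mathcal M_f(P)$ with $\mathbb E\exp(\|\Theta\|^2/4B^2)\le2^{d/2}$. This includes all those with $\|\Theta\|\le B\sqrt d$.

Let $\mathcal E_N(P)$ be the infimum of the radii $t$ for which some estimator is within $t$ of $e^\top\mathbb E\Theta$ with probability at least $3/4$, under every such process. The estimator may know $P$, $B$ and $\sigma$. Define
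$$V_k=\frac I{B^2}+\sum_{j\le k}\frac{x_jx_j^\top}{\sigma^2},\qquad \mathcal H_N(P)=\inf_w\Big\{\mathbb E\Big\|e-\sum_kw_kx_k\Big\|_{V_K^{-1}}+\frac\sigma{\sqrt N}\Big(\mathbb E\sum_kw_k^2\Big)^{1/2}\Big\},$$
where $w$ ranges over the weights of Definition 2.

**Theorem 3 (Minimax rate for every price law).** Let $\Lambda=d\log(2+KB^2/\sigma^2)+\log(NK)$. There is a universal constant $C$ such that, for all $P,e,N,K,d,B,\sigma$,
$$\frac1C\Big(\frac{\mathcal H_N(P)}{\sqrt\Lambda}+\frac B{\sqrt N}\Big)\ \le\ \mathcal E_N(P)\ \le\ C\Big(\sqrt\Lambda\,\mathcal H_N(P)+B\sqrt{\frac dN}\Big).$$
The upper bound is achieved by hedged labels with the ridge pilot $\widetilde\Theta=V_K^{-1}\sum_kx_kD_k/\sigma^2$.

The theorem needs no stationarity, mixing or rank condition, and it covers identified and unidentified targets alike. It also shows that weights computed from prices alone are nearly minimax.

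The last result needs no knowledge of $P$. For an integer $n\ge2$, let $\omega>0$ solve
$$\tanh(\omega/2)\tanh(\omega/2n)=1/n,\qquad\text{and put}\qquad\rho_n=\frac1{\cosh(\omega/n)}.\tag{5}$$
Let $a(p)=n\tanh(\omega/n)\tanh(\omega(p-\tfrac12))$. Starting from $W_s=1$, define for $k>s$
$$h_k=-W_{k-1}\,a(p_{k-1}),\qquad W_k=W_{k-1}-h_k(p_k-p_{k-1}),$$
and use the label
$$Y=\sum_{k>s}h_k(D_k-D_{k-1})+W_K\,\frac{b_0+b_1}2.\tag{6}$$
Call a price path *$(n,T)$-active* if it changes at least $T$ times and every change has size at least $1/n$.

**Theorem 4 (The exact geometric rate).** Consider the one-price model with $\beta\in[b_0,b_1]$ and $K>T\ge1$.

1. If $p_{s:K}$ is almost surely $(n,T)$-active, the label (6) satisfies
$$\big|\mathbb E[Y\mid\Theta,X]-\beta\big|\le\Delta\rho_n^T,\qquad \|\bar Y-\mathbb E\beta\|_{L^2}\le\Delta\rho_n^T+\frac{2\Delta+7n\sigma}{\sqrt N}.$$
2. Over price laws supported on $(n,T)$-active paths,
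$$\tfrac12\rho_n^T\le\sup_P\mathfrak m_1(P)\le2\rho_n^T.$$
3. If $\log f$ is $\kappa$-Lipschitz, every estimator of $\mathbb E\beta$ has worst-case $L^2$ error at least $\Delta\rho_n^T/(4+2\kappa\Delta T)$ over processes with such price laws, for every $N$.

The lower bounds already hold for prices on the menu $\{0,1/n,\dots,1\}$.

**Remark 1 (Task-specific targets).** By part 1, the population least-squares fit $\mathbb E[Y\mid X]$ is within $\Delta\rho_n^T$ of $\mathbb E[\beta\mid X]$ almost surely. The label $D_s-p_sY$ gives the same guarantee for the intercept.

## 6 Examples

**Two prices.** If every task uses both prices of a two-price menu, the law is callable: always guess the other price. With $\tau$ the time of the first change, the label $(D_\tau-D_1)/(p_\tau-p_1)$ is unbiased. This agrees with the binary case in Arellano and Bonhomme (2012).

**Three or more prices.** If the conditional law of the next price given past prices is never a point mass, the price law is not callable. Under the conditions of Theorem 1, no finite $K$ then identifies the mean slope.

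The ambiguity can still be very small. We have $\rho_2=1/2$, so on an equally spaced three-price menu each change halves it. As $n\to\infty$, $\log(1/\rho_n)\sim2u^2/n^2\approx2.88/n^2$, where $u\tanh u=1$. For fixed $n$, $\Delta$ and logistic $f$, the least number of changes that permits uniform error $O(N^{-1/2})$ is
$$T=(1+o(1))\,\frac{\log N}{2\log(1/\rho_n)}.$$

**Martingale prices.** If prices form a martingale, $\zeta=1$ is feasible in (2), so $\mathfrak m_1(P)=1$. At the worst noise level, the identified set is then nearly as wide as the a priori range of the slope.

**Conditioning on all prices.** Let prices be i.i.d. uniform on $\{0,\frac12,1\}$. The number of changes is binomial, so the pathwise bound (14) below gives $\mathfrak m_1(P)\le2(2/3)^{K-1}$.

Now take $c=\mathbf 1\{p_K=\frac12\}$. Then $\zeta=(3c-1)/2$ is feasible in (2), so $\mathfrak m_c(P)\ge1/3$ for every $K$. Longer histories pin down $\mathbb E\beta$ geometrically fast, but they do not do so for $\mathbb E[\beta\mid p_{1:K}]$. This is why our learner is not shown the later prices.

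## 7 Conclusion

Under confounded and adaptive pricing, what can be learned about mean demand is determined by a hedging problem on the price path. That problem gives the identification criterion, the largest width of the identified set, and the minimax error.

Some limits remain. Theorem 2 concerns the worst case for a given price law, and a particular distribution of demand may have a smaller identified set. The bounds in Theorem 3 differ by a factor of order $\Lambda$, which grows linearly with $d$. Its optimal weights also depend on $P$, and we give universal weights only for the class in Theorem 4. Learning the weights for general price laws and allowing serially correlated shocks are natural next problems.

## Appendix A: Proofs of Main Results

**Conventions.** Call a finite signed measure on $(\theta,x_{1:K},y_{1:K})$ *sequential* if, for each $k$, its marginal on $(\theta,x_{1:k},y_{1:k})$ equals its marginal on $(\theta,x_{1:k},y_{1:k-1})$ times $f(y_k-x_k^\top\theta)\,dy_k$. Sequential measures form a vector space. A probability measure satisfies Assumption 1 exactly when it is sequential.

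Let $\mathcal G_k=\sigma(\Theta,x_{1:k},\epsilon_{1:k})$. If $\mathbb P_0$ is a process and $A$ is bounded, the restriction of $A\,\mathbb P_0$ to $\mathcal G_k$ has density $\mathbb E_0[A\mid\mathcal G_k]$. Hence
$$A\,\mathbb P_0\text{ is sequential if, for each }k\ge1,\ \mathbb E_0[A\mid\mathcal G_k]\text{ does not depend on }\epsilon_k.\tag{7}$$

### Proof of Theorem 1

For an $\mathcal F_k$-measurable orthogonal projector $\Pi$,
$$\mathbb E\big[\|(I-\Pi)\Pi_{k+1}\|_F^2\mid\mathcal F_k\big]=\operatorname{tr}\big((I-\Pi)\,\mathbb E[\Pi_{k+1}\mid\mathcal F_k]\big).$$
So $\mathcal R_k$ is the smallest $\mathcal F_k$-measurable subspace that contains $\mathcal N_{k+1}$ almost surely. In particular, the subspaces (3) depend on $P$ only through its null sets.

**Step 1: the inclusion.** Let $\mathbb P'$ be equivalent to $\mathbb P$, and put $M_k=\mathbb E'[\Theta\mid\mathcal F_k]-\mathbb E[\Theta\mid\mathcal F_k]$. This is a martingale under $P$. Under either process, the conditional mean of $D_k$ given $\mathcal F_k$ is $x_k^\top$ times that of $\Theta$. Hence $x_k^\top M_k=0$, and in particular $M_K\in\mathcal N_K$.

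If $M_{k+1}\in\mathcal N_{k+1}\subseteq\mathcal R_k$, taking conditional expectations gives $M_k\in\mathcal R_k$, and so $M_k\in\mathcal N_k$. By induction $M_0\in\mathcal N_0$, which is part 1.

**Step 2: a random tree of price paths.** For part 2, fix $v\in\mathcal N_0$. Let $P'$ be the price law of $\mathbb P_0$, and let the ball in Assumption 2 have center $\theta_*$ and radius $2R$.

Grow a $d$-ary tree of depth $K$. A node $u$ of depth $k$ carries a history $x(u)=x_{1:k}$. Its children extend this history by $d$ independent draws from $P'(dx_{k+1}\mid x_{1:k})$. Each leaf then has law $P'$. Write $\mathcal N_u,\mathcal R_u,\Pi_u$ for the objects in (3) evaluated at $x(u)$.

Call the tree *good* if, at every internal node $u$, the span of the children's spaces $\mathcal N_{u'}$ contains $\mathcal R_u$. As long as the span of the earlier children does not contain $\mathcal R_u$, the next child enlarges it with positive conditional probability, by the definition of $\mathcal R_u$. At most $d$ enlargements are needed. Proceeding node by node shows that the tree is good with positive probability.

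On a good tree, assign $\delta v$ to the root, and assign to each child $u'$ of $u$ the vector
$$v_{u'}=\Pi_{u'}\Big(\sum_{u''\text{ child of }u}\Pi_{u''}\Big)^{+}v_u,$$
where $+$ denotes the pseudoinverse. Then $v_u\in\mathcal N_u$ at every node, and the children's vectors sum to their parent's. Let $\delta\in(0,1]$ be the largest value for which $\sum_{u\text{ leaf}}\|v_u\|\le R$. All these choices are measurable functions of the tree.

**Step 3: an invisible sequential measure.** Fix a good tree and a point $\vartheta$ within distance $R$ of $\theta_*$. Along any branch, let
$$L_k(\theta)=\prod_{j\le k}f(y_j-x_j^\top\theta).$$
We attach to each node $u$ of depth $k$ two points $\theta_u^-$ and $\theta_u^+=\theta_u^-+v_u$, which depend on $y$ only through $y_{1:k-1}$.

At the root, $\theta^-=\vartheta$. At an internal node $u$ of depth $k$, order the children by decreasing $\nabla\log L_k(\theta_*)^\top v_{u'}$, breaking ties by index. Lay their segments $[\theta_{u'}^-,\theta_{u'}^+]$ end to end in this order, from $\theta_u^-$ to $\theta_u^+$.

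Let $m_{\rm root}=1$. For a child $u'$ of $u$ that has depth $k$, let
$$m_{u'}=m_u\,f(y_k-x_k^\top\theta_{u'}^\pm).$$
The sign does not matter, since $v_{u'}\perp x_k$. Define
$$\nu_k=\sum_{u\text{ of depth }k}m_u(y_{1:k})\,(\delta_{\theta_u^+}-\delta_{\theta_u^-})(d\theta)\,\delta_{x(u)}(dx_{1:k})\,dy_{1:k}.$$

In $\nu_k$, the variable $y_k$ enters only through the factor $f(y_k-x_k^\top\theta)$. After integrating out $y_k$ and $x_k$, the sum over each set of siblings telescopes and leaves $\nu_{k-1}$. Therefore $\nu_K$ is sequential, and its $\theta$-marginal is $\delta_{\vartheta+\delta v}-\delta_\vartheta$. Its marginal on $(x,y)$ is zero, because each summand has total mass zero in $\theta$.

**Step 4: domination.** Every endpoint equals $\vartheta+v_S$, where $v_S=\sum_{u\in S}v_u$ for some set $S$ of leaves. So all endpoints lie in the ball of radius $2R$. On this ball, $\log L_k$ differs from its tangent plane at $\theta_*$ by at most
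$$C_0=2KdR^2\operatorname{Lip}\big((\log f)'\big),$$
uniformly in $y$.

Along the chain of children of $u$, the increments of this tangent plane are nonincreasing. Its minimum over the chain is therefore attained at $\theta_u^-$ or $\theta_u^+$. Hence, for $u$ of depth $k$ and any child $u'$,
$$\min_\pm L_k(\theta_{u'}^\pm)\ge e^{-2C_0}\min_\pm L_k(\theta_u^\pm).$$
By induction, $m_u\le e^{2C_0k}\min_\pm L_k(\theta_u^\pm)$ at depth $k$. Thus
$$|\nu_K|\le2e^{2C_0K}\sum_{u\text{ leaf}}\sum_SL_K(\theta)\,\delta_{\vartheta+v_S}(d\theta)\,\delta_{x(u)}(dx)\,dy.$$

Let $\nu$ be the average of $\nu_K$ over the tree and over an independent $\vartheta$, uniform on the ball of radius $R$. Bad trees contribute zero. Given the tree, the law of $\vartheta+v_S$ is at most $2^d$ times the uniform law on the ball of radius $2R$. Each leaf has law $P'$, and the number of terms is fixed. It follows that $|\nu|\le C_1\mathbb P_0$ for a finite constant $C_1$.

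By Assumption 2, the measures $\mathbb P\pm(\gamma/C_1)\nu$ are nonnegative. By Step 3, they are processes equivalent to $\mathbb P$. Their coefficient means are
$$\mathbb E\Theta\pm(\gamma/C_1)\,\mathbb E[\delta\mathbf 1_{\rm good}]\,v,$$
and the multiplier of $v$ is positive. The set $\mathcal I(\mathbb P)$ is convex, so applying this to a basis of $\mathcal N_0$ proves part 2.

**Step 5: one price.** Let $v(p)=(-p,1)^\top$. For $k\ge1$, $\mathcal N_k$ is either $\{0\}$ or the line spanned by $v(p_k)$. So $(0,1)^\top\perp\mathcal N_0$ if and only if $\mathcal N_1=\{0\}$ almost surely, and then $\mathcal N_0=\{0\}$.

Suppose $P$ is callable. Let $E_k$ be the event that no guess has succeeded by time $k$. We claim that $\mathcal N_k=\{0\}$ almost surely on $E_k$. This holds for $k=K$, because $E_K$ is null. Suppose it holds for $k+1$. On $E_k$, either $p_{k+1}=q_{k+1}$ or $\mathcal N_{k+1}=\{0\}$, so $\mathcal R_k\subseteq\operatorname{span}v(q_{k+1})$. Since $q_{k+1}\ne p_k$, this gives $\mathcal N_k=\{0\}$. The event $E_1$ is certain, so $\mathcal N_1=\{0\}$ almost surely.

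Conversely, suppose $\mathcal N_1=\{0\}$ almost surely. Set $q_k=q$ if $\mathcal R_{k-1}=\operatorname{span}v(q)$ for some $q\ne p_{k-1}$. Otherwise set $q_k=p_{k-1}+1$. Since $\mathcal N_K\ne\{0\}$, there is a first index $k\ge2$ with $\mathcal N_k\neq\{0\}$. At that index $\mathcal R_{k-1}$ contains $v(p_k)$ but not $v(p_{k-1})$, so $q_k=p_k$. ∎

### Proof of Theorem 2

**Step 1: upper bound.** For equivalent $\mathbb P$ and $\mathbb P'$, put $\xi=\mathbb E[\beta\mid\mathcal F_K]-\mathbb E'[\beta\mid\mathcal F_K]$. Then $|\xi|\le\Delta$, and (1) gives $\mathbb E[\xi G_h]=0$ for every strategy. Hence $|\mathbb E[c\xi]|\le\Delta\,\mathbb E|c-G_h|$.

**Step 2: the perturbation.** Let $\zeta$ attain the maximum in (2), and put $\zeta_k=\mathbb E[\zeta\mid\mathcal F_k]$. The constraints in (2) give
$$\mathbb E[\zeta p_K\mid\mathcal F_k]=\zeta_kp_k.\tag{8}$$
Fix $\kappa_0>0$. Let $g(t)=\frac{\kappa_0}2e^{-\kappa_0|t|}$ and $Q=\kappa_0+\kappa J$. The scores $s_f=f'/f$ and $s_g=g'/g$ exist almost everywhere. They have mean zero under their own densities and are bounded by $\kappa$ and $\kappa_0$.

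Let $\mathbb P_0$ be the exogenous process with price law $P$ in which $\alpha\sim g$ and, independently,
$$\beta\sim\frac{\delta_{b_0}+\delta_{b_1}+Q\,\mathrm{Leb}_{(b_0,b_1)}}{2+Q\Delta}.$$
Define $A=\zeta$ on $\{\beta=b_1\}$ and $A=-\zeta$ on $\{\beta=b_0\}$. On $\{b_0<\beta<b_1\}$, define
$$A=-\frac\zeta Q\Big(-p_Ks_g(\alpha)+\sum_j(p_K-p_j)s_f(\epsilon_j)\Big).$$
Then $|A|\le1$.

**Step 3: the perturbation is sequential.** On the two atoms of $\beta$, $\mathbb E_0[A\mid\mathcal G_k]=\pm\zeta_k$. Elsewhere, the terms with $j>k$ average to zero, and (8) gives
$$\mathbb E_0[A\mid\mathcal G_k]=-\frac{\zeta_k}Q\Big(-p_ks_g(\alpha)+\sum_{j\le k}(p_k-p_j)s_f(\epsilon_j)\Big).$$
The term $j=k$ vanishes, so (7) applies.

**Step 4: the perturbation is invisible.** Fix the data $(p,y)$ and substitute $t=\alpha+\beta p_K$. Put
$$\ell_t(b)=g(t-bp_K)\prod_jf\big(y_j-t+b(p_K-p_j)\big).$$
On $\{b_0<\beta<b_1\}$ we have $A=-\zeta\ell_t'(\beta)/(Q\ell_t(\beta))$. The data marginal of $A\,\mathbb P_0$ therefore has density
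$$\frac{\zeta}{2+Q\Delta}\int\Big(\ell_t(b_1)-\ell_t(b_0)-\int_{b_0}^{b_1}\ell_t'(b)\,db\Big)dt=0$$
with respect to $P(dp)\,dy$. So $\mathbb P_\pm=(1\pm A)\mathbb P_0$ are equivalent members of $\mathcal M_f(P)$.

**Step 5: the gap.** On $\{b_0<\beta<b_1\}$, $A$ has mean zero given $(\beta,p_{1:K})$. Only the atoms contribute to the target, and
$$\mathbb E_+[c\beta]-\mathbb E_-[c\beta]=\frac{2\Delta\,\mathbb E[c\zeta]}{2+Q\Delta}.$$
Letting $\kappa_0\downarrow0$ gives the lower bound. For the final equality, take $J=K$ and logistic densities of increasing scale, for which $\kappa\to0$. ∎

### Proof of Theorem 3

Put
$$S_k=-\frac\Theta{B^2}+\sum_{j\le k}\frac{x_j\epsilon_j}{\sigma^2}.$$
For the ridge pilot, $S_K=V_K(\widetilde\Theta-\Theta)$.

**Step 1: upper bound.** We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). Let $z_k$ be predictable vectors and $\eta_k$ conditionally 1-sub-Gaussian martingale differences. Let $V=V_0+\sum_{k\le K}z_kz_k^\top$, with $V_0$ fixed and positive definite. Their theorem states that, with probability at least $1-\delta$,
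$$\Big\|\sum_{k\le K}z_k\eta_k\Big\|_{V^{-1}}^2\le\log\frac{\det V}{\det V_0}+2\log\frac1\delta.$$

Take $z_k=x_k/\sigma$ and $\eta_k=\epsilon_k/\sigma$. By the AM–GM inequality, the log-determinant term is at most $d\log(1+KB^2/\sigma^2)$. By Markov's inequality, $\|\Theta\|^2/B^2\le2d\log2+4\log(1/\delta)$ with probability at least $1-\delta$. Choose $\delta=1/(32N)$. Then, with probability at least $15/16$, all $N$ tasks satisfy
$$\|\widetilde\Theta-\Theta\|_{V_K}=\|S_K\|_{V_K^{-1}}\le C\sqrt\Lambda.$$

Jensen's inequality gives $\mathbb E\|\Theta\|^2\le2dB^2$. By the Markov and Chebyshev inequalities, each of the following also holds with probability at least $15/16$:

- the task average of $\|r\|_{V_K^{-1}}$ is at most $16\,\mathbb E\|r\|_{V_K^{-1}}$;
- the task average of $\sum_kw_k\epsilon_k$ has absolute value at most $4\sigma(\mathbb E\sum_kw_k^2/N)^{1/2}$;
- the task average of $e^\top\Theta$ is within $4B\sqrt{2d/N}$ of its mean.

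On the intersection of the four events, apply (4) and $|r^\top(\widetilde\Theta-\Theta)|\le\|r\|_{V_K^{-1}}\|\widetilde\Theta-\Theta\|_{V_K}$. Weights that come within $B/\sqrt{N\Lambda}$ of the infimum give the upper bound.

**Step 2: duality.** Give pairs $(r,w)$, with $r\in L^1(P;\mathbb R^d)$, the norm
$$\mathbb E\|r\|_{V_K^{-1}}+\sigma\Big(\mathbb E\sum_kw_k^2/N\Big)^{1/2}.$$
Then $\mathcal H_N$ is the distance from $(e,0)$ to the subspace of pairs $(\sum_kw_kx_k,w)$. By the Hahn–Banach theorem, there is a functional
$$(r,w)\mapsto\mathbb E[M^\top r]-\mathbb E\sum_ku_kw_k$$
of norm at most one that vanishes on this subspace and equals $\mathcal H_N$ at $(e,0)$. Here $M$ is $\mathcal F_K$-measurable and $u_k$ is $\mathcal F_k$-measurable. With $M_k=\mathbb E[M\mid\mathcal F_k]$, these properties read
$$\|M\|_{V_K}\le1,\qquad u_k=x_k^\top M_k,\qquad \mathbb E\sum_ku_k^2\le\frac{\sigma^2}N,\qquad e^\top\mathbb EM=\mathcal H_N.\tag{9}$$
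Since $V_{k-1}\preceq V_K$, conditional Jensen gives $\|M_k\|_{V_{k-1}}\le1$.

**Step 3: a bounded sequential perturbation.** Let $\mathbb P_0$ be exogenous, with price law $P$ and $\Theta\sim N(0,B^2I)$. It meets the exponential moment condition with equality. Given the prices, $S_k\sim N(0,V_k)$, so $\|S_k\|_{V_k^{-1}}^2$ is distributed as $\chi_d^2$.

Let $U_k=\sum_{j\le k}u_j\epsilon_j/\sigma^2$. This is a martingale with $\mathbb E_0U_K^2\le1/N$. Define
$$A_0=0,\qquad A_1=M_1^\top S_0,\qquad A_{k+1}=A_k+(M_{k+1}-M_k)^\top S_k\quad(k\ge1).$$
Since $u_k=x_k^\top M_k$, induction gives
$$A_k=M_k^\top S_{k-1}-U_{k-1}=M_k^\top S_k-U_k,\qquad k\ge1.\tag{10}$$

For $t>0$ we have $\mathbb E[\chi_d^2\mathbf 1\{\chi_d^2>t\}]\le8\cdot2^{d/2}e^{-t/8}$. We can therefore choose $\lambda\ge1$, with $\lambda^2$ a universal multiple of $\Lambda$, such that
$$\mathbb E\big[\chi_d^2\,\mathbf 1\{\chi_d^2>\lambda^2/4\}\big]\le\frac1{2NK}.\tag{11}$$
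Let $\tau$ be the first $k\in\{0,\dots,K-1\}$ with $\|S_k\|_{V_k^{-1}}+|U_k|>\lambda$, and let $\tau=K$ if there is none. The first form in (10) shows that $|A_\tau|\le\lambda$. Put
$$\mathbb P_1=\Big(1-\frac{A_\tau}{8\lambda}\Big)\mathbb P_0.$$

Under $\mathbb P_0$ the prices are independent of $(\Theta,\epsilon)$, so $(A_k)_{k\ge1}$ is a $\mathcal G_k$-martingale. Thus, for $k\ge1$,
$$\mathbb E_0[A_\tau\mid\mathcal G_k]=\sum_{j=1}^k\mathbf 1\{\tau\ge j\}(A_j-A_{j-1}).$$
This does not depend on $\epsilon_k$, so $\mathbb P_1$ is sequential by (7).

Moreover, $A_\tau$ is odd under $(\Theta,\epsilon)\mapsto(-\Theta,-\epsilon)$, a map that preserves $\mathbb P_0$. So $\mathbb P_1$ has total mass one, price law $P$, and the same law of $\|\Theta\|$ as $\mathbb P_0$. It therefore belongs to the class in the theorem.

**Step 4: the data laws are close.** By (11), a union bound and Doob's inequality,
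$$\mathbb P_0(\tau<K)\le K\Pr(\chi_d^2>\lambda^2/4)+\mathbb P_0\big(\max_k|U_k|>\lambda/2\big)\le\frac6{\lambda^2N}.$$
On $\{\tau=K\}$, (10) gives $A_\tau-M^\top S_K=-U_K$. On $\{\tau<K\}$, the square of this difference is at most $2\lambda^2+2\|S_K\|_{V_K^{-1}}^2$. Therefore
$$\mathbb E_0(A_\tau-M^\top S_K)^2\le\frac1N+4\lambda^2\,\mathbb P_0(\tau<K)+2\,\mathbb E\big[\chi_d^2\mathbf 1\{\chi_d^2>\lambda^2\}\big]\le\frac{26}N.$$

Under $\mathbb P_0$ the ridge pilot is the posterior mean of $\Theta$, so $\mathbb E_0[M^\top S_K\mid x,D]=0$. The chi-square divergence between the two data laws for one task is thus
$$\frac{\mathbb E_0\big(\mathbb E_0[A_\tau\mid x,D]\big)^2}{64\lambda^2}\le\frac{26}{64\lambda^2N}\le\frac1{2N}.$$
For $N$ tasks, the total variation distance is at most $\frac12(\exp(1/2)-1)^{1/2}<\frac12$. No test distinguishes the two processes with both error probabilities at most $1/4$. Hence $\mathcal E_N(P)$ is at least half the distance between their targets.

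**Step 5: the targets are separated.** Only the first increment of $A_\tau$ contributes to its mean given $\Theta$:
$$\mathbb E_0[A_\tau\mid\Theta]=-\mathbf 1\{\|\Theta\|\le\lambda B\}\,(\mathbb EM)^\top\Theta/B^2.$$
By rotation invariance and (11), $\mathbb E_0[\Theta\Theta^\top\mathbf 1\{\|\Theta\|\le\lambda B\}]=tB^2I$ for some $t\ge1/2$. With (9), this gives
$$e^\top(\mathbb E_1\Theta-\mathbb E_0\Theta)\ge\frac{\mathcal H_N}{16\lambda}.$$
So $\mathcal E_N(P)\ge\mathcal H_N/(32\lambda)$.

Finally, consider $(1+\operatorname{sign}(e^\top\Theta)/\sqrt{2N})\,\mathbb P_0$. It lies in the class by (7) and symmetry. Its chi-square divergence from $\mathbb P_0$ is $1/(2N)$, and it shifts the target by $B/\sqrt{\pi N}$. The same testing argument gives $\mathcal E_N(P)\ge B/(2\sqrt{\pi N})$. Averaging the two lower bounds completes the proof. ∎

### Proof of Theorem 4

Write $\eta=1/n$, $\rho=\rho_n$, $\phi(p)=\cosh(\omega(p-\frac12))$, $C=\cosh(\omega\eta)=1/\rho$ and $S=\sinh(\omega\eta)/\eta\ge\omega$. Equation (5) is equivalent to
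$$S\tanh(\omega/2)=1+C.\tag{12}$$

The function $n\tanh(\omega/2n)\tanh(\omega/2)$ increases in both $n$ and $\omega$, and it is at most $\omega/2$. For $n=2$ it equals one when $\cosh(\omega/2)=2$. So the root in (5) is unique and satisfies $2\le\omega\le2\operatorname{arccosh}2$. In particular, $1\le\phi\le2$ on $[0,1]$.

**Step 1: a secant inequality.** The line that meets $\phi$ at $p-\eta$ and $p+\eta$ is
$$\ell_p(q)=C\phi(p)+S\sinh\big(\omega(p-\tfrac12)\big)(q-p)=C\phi(p)\big(1+a(p)(q-p)\big).$$
We claim that
$$|\ell_p(q)|\le\phi(q)\qquad\text{for }p,q\in[0,1]\text{ with }|q-p|\ge\eta.\tag{13}$$

Convexity of $\phi$ gives $\ell_p(q)\le\phi(q)$. For the other side, assume by symmetry that $x=p-\frac12\ge0$, and put $z=\frac12-q$. Then
$$\ell_p(q)+\phi(q)=C\cosh\omega x+\cosh\omega z-S(x+z)\sinh\omega x.$$
By (12), $S\sinh\omega x\le(1+C)\cosh\omega x$. There are two cases.

- If $z\ge x$, the sum is nonnegative because $\cosh\omega z\ge\cosh\omega x$ and $x+z\le1$.
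- If $z<x$, convexity and $S\ge\omega$ give $\cosh\omega z\ge\cosh\omega x-S(x-z)\sinh\omega x$. The sum is then at least $(1+C)\cosh\omega x-2xS\sinh\omega x\ge0$.

This proves (13). Equality holds at $x=z=\frac12$, so $\ell_1(0)=-\phi(0)$ and, by symmetry, $\ell_0(1)=-\phi(1)$.

**Step 2: the label.** We have $W_k=\rho\,W_{k-1}\ell_{p_{k-1}}(p_k)/\phi(p_{k-1})$. When the price is unchanged, so is $W_k$. At each price change, (13) shows that $|W_k|/\phi(p_k)$ is multiplied by at most $\rho$. After $j$ changes,
$$|W_k|\le\rho^j\phi(p_k)\le2\rho^j.\tag{14}$$
Since $W_K=1-G_h$, taking $s=1$ gives the upper bound in part 2.

Put $w_k=h_k-h_{k+1}$, with $h_s=h_{K+1}=0$. Then
$$Y-\beta=W_K\Big(\frac{b_0+b_1}2-\beta\Big)+\sum_{k\ge s}w_k\epsilon_k.$$
The first term has absolute value at most $\Delta\rho^T$. The second has mean zero given $(\Theta,X)$. This proves the bias bound.

The position $h_k$ is constant between price changes. By (14), after $j$ changes its absolute value is at most $\rho^j\omega\sinh(\omega/2)\le4.6\rho^j$. Hence
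$$\sum_kw_k^2\le\frac{4(4.6)^2}{1-\rho^2}=4(4.6)^2\coth^2(\omega/n)\le49n^2,$$
where we used $\tanh(\omega/n)\ge\tanh(2/n)\ge(2/n)\tanh1$. The standard deviation of $Y$ is thus at most $\Delta/2+\Delta\rho^T+7n\sigma$. Part 1 follows.

**Step 3: a matching price law.** Define a signed kernel $\pi$ on $\{0,\eta,\dots,1\}$. At interior points, $\pi(p,p\pm\eta)=1/2$. At the endpoints,
$$\pi(0,\eta)=\pi(1,1-\eta)=\frac1{1-\eta},\qquad \pi(0,1)=\pi(1,0)=-\frac\eta{1-\eta}.$$
All other entries are zero. For every $p$, $\sum_q\pi(p,q)=1$ and $\sum_q\pi(p,q)\,q=p$.

By Step 1, $\ell_p(q)=\phi(q)$ where $\pi(p,q)>0$, and $\ell_p(q)=-\phi(q)$ where $\pi(p,q)<0$. Since $\ell_p$ is affine,
$$\sum_q|\pi(p,q)|\,\phi(q)=\sum_q\pi(p,q)\,\ell_p(q)=\ell_p(p)=\phi(p)/\rho.$$
So $\bar\pi(p,q)=\rho\,|\pi(p,q)|\,\phi(q)/\phi(p)$ is a Markov kernel. Let $P$ be the law of the path that starts at $0$, makes $T$ transitions from $\bar\pi$, and then stays constant. This path is $(n,T)$-active. Put
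$$\zeta=\frac{\rho^T}2\prod_{k=2}^{T+1}\frac{\pi(p_{k-1},p_k)}{\bar\pi(p_{k-1},p_k)}.$$
Then $|\zeta|=\phi(p_1)/(2\phi(p_{T+1}))\le1$. The two identities for $\pi$ give $\mathbb E\zeta=\rho^T/2$ and $\mathbb E[\zeta(p_k-p_{k-1})\mid\mathcal F_{k-1}]=0$. By (2), $\mathfrak m_1(P)\ge\rho^T/2$, which completes part 2.

For this law, $\sum_k|p_k-p_K|\le T$. Theorem 2 then gives $\Gamma_f(P,1)\ge\Delta\rho^T/(2+\kappa\Delta T)$. An estimator has the same distribution under two equivalent processes, so its $L^2$ error under one of them is at least half the distance between their targets. This proves part 3. ∎
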